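# Portfolio Choice via Joint Laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an agent who draws a stream of payments from a portfolio and ranks streams by their joint law. Preferences are non-satiated but otherwise arbitrary. The market is complete and Brownian, with deterministic coefficients and a price of risk bounded away from zero and infinity. Total payments are square integrable. An optimal stream must be the cheapest adapted stream with its law, and we show that every such stream is supported by an essentially unique utility of the whole path, given by an explicit stochastic integral. For finitely many payment dates, a cheapest stream exists for every joint law, and we give a necessary and sufficient condition that reduces to Dybvig's anti-comonotonicity when there is one date. For non-negative payments this extends to incomplete markets with conic constraints. We also price Gaussian laws on finitely many dates in closed form, and determine which regular consumption–investment feedback rules are optimal for some law-invariant agent. Finally, whether payments are discrete or continuous, every optimal portfolio holds only the bank account and a long position in the numéraire portfolio, and the discounted size of this position is a risk-neutral supermartingale.

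**Key Words.** Portfolio choice, consumption, law invariance, cost-efficiency, causal transport, inverse problem, mutual fund theorem.

## 1 Introduction

When an agent cares only about the law of a terminal payment, much of her behaviour can be predicted without knowing her preferences. Dybvig (1988) showed that the cheapest payment with a given law is a non-increasing function of the pricing kernel. Building on this and on Jin and Zhou (2008), He and Zhou (2011) brought expected utility, goal reaching, Yaari's theory and prospect theory into one quantile model. With deterministic coefficients they proved a mutual fund theorem common to all these agents. Bernard, Chen and Vanduffel (2015) showed that such choices can be rationalised by expected utility, and Bernard and Sturm (2022) studied cost-efficiency in incomplete markets.

These results concern one payment. Households and pension funds finance streams, and dependence across dates matters to them: a standard of living that fluctuates differs from one that stays put, even if the marginal laws agree. The object of preference is then the *joint* law of the stream.

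The static argument does not settle this problem. Rearranging each payment against the kernel of its date destroys the joint law. Rearranging the whole stream against the terminal kernel preserves the law but requires knowledge of the future. Matching conditional laws one period at a time is feasible but generally too expensive, because it does not use today's risk premium to resolve tomorrow's uncertainty.

This paper treats adapted streams in a Brownian market with deterministic coefficients. Under Assumptions 1 and 2 below, and for square integrable total payments, we obtain three groups of results.

First, every optimal stream reveals a utility function on paths. Its realised value is the stochastic integral of the deflated risk exposure. It supports the stream against all competitors whose laws have bounded density with respect to its own (Theorem 1).

Second, we identify the cheapest streams. For finitely many dates we prove existence and give a complete criterion in terms of conditional quantile functions (Theorem 2), with a closed-form price for Gaussian laws (Theorem 3). For continuous consumption under regular feedback rules, we solve the inverse problem of Black (1988) for general law-invariant preferences (Theorem 4).

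Third, we find a restriction shared by all these agents. Each holds only the numéraire portfolio and the bank account, never shorts the former, and keeps in it a discounted amount that is a *supermartingale* under the risk-neutral measure (Theorem 5). Thus the present value of the position she plans to hold declines with the date at which she will hold it. This requires no risk aversion, separability or smoothness.

The closest financial work is Elizalde and Sturm (2024), who study cost-efficient consumption with dependence specified by copulas. Mathematically, our cost problem is one of causal transport. Existence and duality for such problems are studied by Backhoff et al. (2017), and abstract dual attainment by Kršek and Pammer (2024); here the multiplier is identified explicitly, also in continuous time. We also borrow from mechanism design. Theorem 1 is in the spirit of the implementability theorems of Rochet (1987) and Rahman (2024), and condition (b) of Theorem 2 is the counterpart of the integral monotonicity of Pavan, Segal and Toikka (2014). For time-additive utility, Black's problem was treated by He and Huang (1994) and Cox, Hobson and Obłój (2014). For expected utility of terminal wealth, the martingale property of the risky position is classical; see Cox and Leland (2000) and Kramkov and Sîrbu (2006). To our knowledge, the results for arbitrary preferences over joint laws are new.

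Section 2 formulates the model and constructs the utility. Section 3 identifies the cheapest streams, and Section 4 treats incomplete markets. Section 5 proves the mutual fund theorem, and Section 6 concludes.

## 2 A Formulation for Payment Streams

### 2.1 The market

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented natural filtration $(\mathcal F_t)$. There are a bank account and $d$ stocks, with excess return vector $b(t)$ and volatility matrix $\sigma(t)$.

**Assumption 1** *The interest rate, $b$ and $\sigma$ are deterministic, $\sigma$ is invertible, and $\theta:=\sigma^{-1}b$ satisfies $0<\inf_t|\theta(t)|\le\sup_t|\theta(t)|<\infty$.*

All amounts are measured in units of the bank account. Since discounting is deterministic, this does not affect law invariance. Put

$$\rho_t=\exp\Big(-\int_0^t\theta\cdot dW-\frac12\int_0^t|\theta|^2ds\Big),\qquad dQ=\rho_T\,dP,\qquad W^Q_t=W_t+\int_0^t\theta\,ds.\tag{1}$$

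The numéraire portfolio has value $1/\rho$ and return $\theta\cdot dW^Q$.

A *stream* is an adapted càdlàg process $C$ with $C_0=0$ and $E[C_T^2]<\infty$. It records cumulative payments, and its *law* is its distribution on path space. Its price is $p(C):=E[\rho_TC_T]$. The portfolio $\pi$ that finances it is determined by

$$X_t:=E^Q[C_T\mid\mathcal F_t]=p(C)+\int_0^tH\cdot dW^Q,\qquad H=\sigma^\top\pi.\tag{2}$$

The agent's wealth is $X-C$, which is non-negative if $C$ is non-decreasing.

We associate with $C$ the quantities

$$M_t:=-p(C)-\int_0^tX\,d\rho,\qquad U:=\int_0^T\rho H\cdot dW=M_T+\rho_TC_T.\tag{3}$$

The last equality is Itô's product rule. The martingale $\rho X$ has terminal value in $L^q$ for all $1<q<2$. By the Doob and Burkholder–Davis–Gundy inequalities, $M$ is an $L^q$ martingale and $U\in L^q$ for these $q$.

### 2.2 Motivating models

Consider the problem

$$\text{Max}\ \ J(\operatorname{Law}(C))\qquad\text{subject to}\quad p(C)\le x_0.\tag{4}$$

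The value $J=-\infty$ encodes constraints on the stream, and a solution is required to have $J>-\infty$. Three examples show the scope of (4).

*Model 1: Habits and ratchets.* The agent maximises expected utility that depends on current and past consumption, possibly under the constraint that consumption never falls.

*Model 2: Distorted lifetime utility.* A rank-dependent or prospect-theoretic criterion is applied to a functional of the consumption path. Reference points may depend on past consumption.

*Model 3: Several goals.* The agent maximises the probability that all of several payments reach their targets.

Preferences or constraints on intermediate wealth, and preferences over the timing of information, fall outside (4). Our only hypothesis on $J$ is the analogue of Assumption 3 of He and Zhou (2011).

**Assumption 2** *If $J(\operatorname{Law}(C))>-\infty$ and $x>p(C)$, then some stream of price at most $x$ is strictly preferred to $C$.*

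### 2.3 Formulation via joint laws

If $\mu$ is the law of a stream, define

$$\Phi(\mu):=\inf\{p(C):\operatorname{Law}(C)=\mu\}.\tag{5}$$

A stream is *efficient* if it attains this infimum for its own law.

**Proposition 1** *A stream solves (4) for some $x_0$ and some $J$ satisfying Assumption 2 if and only if it is efficient.*

**Proof** If a cheaper stream has the same law, Assumption 2 applied to that stream contradicts optimality. Conversely, take $J=\Phi$ and $x_0=p(C)$. Assumption 2 holds because a sure extra payment at $T$ raises $\Phi$ by the same amount. ∎

We shall use the static result in the following form.

**Lemma 1** *Let $\xi>0$ be atomless with all moments finite, and let $Z\in L^2$ have quantile function $G$. Then $E[\xi\,G(1-F_\xi(\xi))]\le E[\xi Z]$, with equality only if $Z=G(1-F_\xi(\xi))$ a.s.*

This is the Hardy–Littlewood inequality used by Dybvig (1988) and in Lemma 1 of He and Zhou (2011). The $L^2$ version follows from Hoeffding's covariance identity.

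A *randomised stream* is defined like a stream, but on any filtered probability space carrying a Brownian motion of that filtration. Its price is computed from that Brownian motion. The next lemma allows us to use randomised streams as competitors. Related approximations are studied by Beiglböck and Lacker (2018); we need the law of the stream to be preserved exactly. To *sample* means to realise a prescribed conditional law as a measurable function of the conditioning variables and an independent uniform variable (Kallenberg 2002, Theorem 6.10).

**Lemma 2** *If $\mu$ is the law of a stream, then every randomised stream with law $\mu$ has price at least $\Phi(\mu)$.*

**Proof** Let $C$ be a stream with law $\mu$, and let $(W',C')$ be a randomised one. Put $\eta=T/N$, and let $S_k$ be the restriction of $(W',C')$ to $[0,k\eta]$. The increment path of $W'$ on $[(k-1)\eta,k\eta]$ is independent of $S_{k-1}$. We simulate $(W',C')$ on the original space, one step in advance.

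The process $\beta_t=W_t-\int_0^tW_s\,ds/s$, $t\le\eta$, is a Brownian motion in its own filtration and is independent of $W_\eta$, as a covariance calculation shows (Jeulin and Yor 1990). On $[0,\eta]$ let $\tilde C=C(\beta)$. This is adapted and has the required law. Split $W_\eta$ into independent uniform variables $\xi_2,\dots,\xi_N$.

Using $\xi_2$, sample $\tilde S_2$ given $\tilde C|_{[0,\eta]}$. For $k\ge3$, use $\xi_k$ to sample $\tilde S_k$ given $\tilde S_{k-1}$ and the next Brownian increment path. For that increment path take the one of $W$ on $[(k-2)\eta,(k-1)\eta]$.

By induction, $\tilde S_k$ is $\mathcal F_{(k-1)\eta}$-measurable, extends the path already built, and has the law of $S_k$. Hence $\tilde S_N=(\tilde W,\tilde C)$ has the law of $(W',C')$, and $\tilde C$ is a stream.

Let $\tilde\rho$ be the kernel computed from $\tilde W$, so that $p(C')=E[\tilde\rho_T\tilde C_T]$. After time $2\eta$, the increments of $\tilde W$ are those of $W$ delayed by $\eta$. By continuity of translations in $L^2$, we have $\int\theta\cdot d\tilde W-\int\theta\cdot dW\to0$ in $L^2$ as $N\to\infty$. Since the two kernels have the same lognormal law, $\|\tilde\rho_T-\rho_T\|_2\to0$. Therefore $\Phi(\mu)\le p(\tilde C)\to p(C')$. ∎

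**Theorem 1** *Under Assumption 1, a stream $C$ with law $\mu$ is efficient if and only if there is $u\in L^1(\mu)$ such that*

$$Eu(C')-p(C')\le Eu(C)-p(C)\tag{6}$$

*for every randomised stream $C'$ whose law has a bounded density with respect to $\mu$. The function $u$ is unique up to an additive constant, and can be chosen so that*

$$u(C)=\int_0^T\rho_t\,\pi_t^\top\sigma(t)\,dW_t\quad\text{a.s.}$$

**Proof** Sufficiency follows by taking $C'$ with law $\mu$. Suppose that $C$ is efficient.

*Step 1: the price of tilting probabilities.* Let $\varphi$ be bounded and $\mathcal F_T$-measurable with mean zero. Write $\varphi_t=E[\varphi\mid\mathcal F_t]=\int_0^t\psi\cdot dW$. For small $|\varepsilon|$, Girsanov's theorem shows that

$$W_t-\int_0^t\frac{\varepsilon\psi_s}{1+\varepsilon\varphi_s}\,ds$$

is a Brownian motion under $(1+\varepsilon\varphi)P$. This is the drift construction of Föllmer (1985). With this measure and this Brownian motion, $C$ is a randomised stream of price

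$$p_\varepsilon=E\Big[(1+\varepsilon\varphi)\rho_TC_T\exp\Big(\int_0^T\frac{\varepsilon\,\theta\cdot\psi}{1+\varepsilon\varphi_t}\,dt\Big)\Big].$$

The energy inequalities give $E(\int_0^T|\psi|^2dt)^m\le m!\,\|\varphi\|_\infty^{2m}$. Thus $\int_0^T|\theta\cdot\psi|\,dt$ has all exponential moments, and we may differentiate under the expectation. Also,

$$E\Big[\rho_TC_T\int_0^T\theta\cdot\psi\,dt\Big]=E\int_0^T\rho X\,\theta\cdot\psi\,dt=E[M_T\varphi].$$

By (3),

$$p_\varepsilon=p(C)+\varepsilon E[U\varphi]+o(\varepsilon).\tag{7}$$

*Step 2: $U$ is a function of the stream.* If $E[\varphi\mid C]=0$, the tilted stream still has law $\mu$. Lemma 2 gives $p_\varepsilon\ge p(C)$ for both signs of $\varepsilon$, so $E[U\varphi]=0$. Taking $\varphi=\chi-E[\chi\mid C]$ with arbitrary bounded $\chi$, we obtain $U=E[U\mid C]=:u(C)$.

*Step 3: the inequality.* Let $C'$ have law $(1+f)\mu$ with $f$ bounded. Take $\varphi=-f(C)$ and $\varepsilon>0$. By a coin toss at time zero, choose the tilted stream with probability $1/(1+\varepsilon)$ and $C'$ otherwise. The result is a randomised stream with law $\mu$. By Lemma 2,

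$$p_\varepsilon+\varepsilon p(C')\ge(1+\varepsilon)p(C).$$

Letting $\varepsilon\downarrow0$ and using (7) gives $p(C')-p(C)\ge\int uf\,d\mu$, which is (6).

*Step 4: uniqueness.* If $\tilde u$ also satisfies (6), apply that inequality to the tilted streams with $\varphi=f(C)$. By (7), $\int(\tilde u-u)f\,d\mu=0$ for all bounded centred $f$. Hence $\tilde u-u$ is constant. ∎

## 3 Solutions

### 3.1 Finitely many payment dates

Fix $0=t_0<t_1<\dots<t_n=T$. A stream paying only at these dates is an adapted vector $c=(c_1,\dots,c_n)$ with total $A=\sum_kc_k=C_T$. We abbreviate $\rho_{t_k},X_{t_k},M_{t_k}$ to $\rho_k,X_k,M_k$. We also write $c_{<k}=(c_1,\dots,c_{k-1})$, $c_{\le k}=(c_1,\dots,c_k)$ and $L_k=\rho_{k+1}/\rho_k$.

**Theorem 2** *Let Assumption 1 hold. Every law on $\mathbb R^n$ with square integrable total is the law of an efficient stream. A stream $c$ is efficient if and only if the following two conditions hold.*

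(a) *For $1\le k\le n$, $X_k=g_k(c_{<k},\rho_k)$ a.s., where $g_k$ is Borel and non-increasing in its last variable.*

(b) *For $1\le k<n$, put $\hat g_k(\cdot,y):=E[L_k\,g_{k+1}(\cdot,yL_k)]$. Then, almost surely,*

$$\int_{\rho_k}^{y}\big[\hat g_k(c_{\le k},z)-g_k(c_{<k},z)\big]dz\ge0\qquad\text{for all }y>0.$$

*In that case there is a Borel function $u:\mathbb R^n\to[-\infty,\infty)$ such that $u(c)$ is integrable and $c$ maximises $Eu(c')-p(c')$ over all streams on these dates.*

Here $Eu(c'):=-\infty$ if the negative part of $u(c')$ is not integrable. Condition (a) is anti-comonotonicity given the past payments. Condition (b) links consecutive dates. Both of its terms value the plan at a hypothetical kernel level $z$, but $g_k$ lets the current payment respond to $z$, whereas $\hat g_k$ keeps it frozen. For $n=1$ only Dybvig's condition remains.

**Proof** Let $\zeta_k$ be the residual of the increment path of $W$ on $[t_{k-1},t_k]$ after linear regression on $\int_{t_{k-1}}^{t_k}\theta\cdot dW$. These residuals are atomless, mutually independent, and independent of $(\rho_1,\dots,\rho_n)$. The variables $\omega_j=(\rho_j,\zeta_j)$, $j\le k$, generate $\mathcal F_{t_k}$. We regard random variables as functions of $\omega=(\omega_1,\dots,\omega_n)$.

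*Step 1: existence.* Any law can be sampled from $\zeta_1$, so streams with the given law exist. Along a minimising sequence, the laws of $(\rho_1,\dots,\rho_n,c)$ are tight and $\rho_nA$ is bounded in $L^{3/2}$. A limit law therefore has the right marginals and attains the infimum. Under it, $L_k$ is still independent of $(\rho_1,\dots,\rho_k,c_{\le k})$. We can thus realise it by successively sampling $c_k$ given $(\rho_1,\dots,\rho_k,c_{<k})$, using $\zeta_k$.

*Step 2: efficiency implies (a).* Given $c_{<k}$, the law of $\rho_k$ is equivalent to Lebesgue measure on $(0,\infty)$. Let $F$ be its conditional distribution function and $G$ the conditional quantile function of $X_k$. Put

$$g_k(c_{<k},y)=G\big(c_{<k},1-F(c_{<k},y)\big).$$

With an extra uniform variable, sample at time $t_k$ a path $B$ on $[0,t_k]$ such that $(c_{<k},g_k(c_{<k},\rho_k),B)$ has the law of $(c_{<k},X_k,W|_{[0,t_k]})$. Continue $B$ with the increments of $W$.

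Then $B$ has Wiener law and $c_{<k}(B)=c_{<k}$. So $c(B)$ is a randomised stream with the law of $c$, and its price is $E[\rho_kg_k(c_{<k},\rho_k)]$. By Lemma 2 this is at least $E[\rho_kX_k]$. Lemma 1, applied conditionally on $c_{<k}$, gives (a).

*Step 3: identities that follow from (a).* Define

$$\Psi_k(\cdot,y)=-\int_1^yg_k(\cdot,z)\,dz,\qquad\hat\Psi_k(\cdot,y)=E\Psi_{k+1}(\cdot,yL_k).$$

We have $X_{k+1}\in L^2$, and the laws of $yL_k$ for different $y$ have lognormal densities with respect to each other. By Hölder's inequality and the monotonicity of $g_{k+1}$, the functions $\hat\Psi_k$ and $\hat g_k$ are finite for all $y$, and $\partial_y\hat\Psi_k=-\hat g_k$. This holds for all payment histories in a Borel set of full measure.

On $[t_k,t_{k+1})$, with the history frozen, the function $w(t,y)=E\Psi_{k+1}(\cdot,y\rho_{k+1}/\rho_t)$ solves $w_t+\frac12|\theta|^2y^2w_{yy}=0$. It also satisfies $w_y(t,\rho_t)=-X_t$. Itô's formula gives

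$$M_{k+1}-M_k=\Psi_{k+1}(c_{\le k},\rho_{k+1})-\hat\Psi_k(c_{\le k},\rho_k),\qquad0\le k<n.\tag{8}$$

Set

$$D_k(c_{\le k},y)=\Psi_k(c_{<k},y)-\hat\Psi_k(c_{\le k},y)\quad(k<n),\qquad D_n(c,y)=\Psi_n(c_{<n},y)+yA.$$

Condition (b) says that $\rho_k$ minimises $D_k(c_{\le k},\cdot)$ for $k<n$. For $k=n$ the same is true by (a), since $A=X_n$. Summing (8) and using (3),

$$U=\sum_{k=1}^nD_k(c_{\le k},\rho_k)+\text{constant}.\tag{9}$$

*Step 4: (a) and (b) imply efficiency.* Let $d_k=\inf_yD_k(\cdot,y)$ and $u=\sum_kd_k$, with $u=-\infty$ on the exceptional histories of Step 3. By (9), $u(c)$ is integrable. For a stream $c'$ with $Eu(c')>-\infty$, put

$$S_k=\sum_{j<k}d_j(c'_{\le j})+\Psi_k(c'_{<k},\rho_k)\quad(k\le n),\qquad S_{n+1}=u(c')-\rho_nA'.$$

The definition of $d_k$ gives $S_k\ge E[S_{k+1}\mid\mathcal F_{t_k}]$, with equality when $c'=c$. The negative part of $S_{n+1}$ is integrable, so backward induction yields

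$$Eu(c')-p(c')\le E\Psi_1(\rho_1),$$

again with equality for $c$. This proves efficiency and the last assertion of the theorem.

*Step 5: efficiency implies (b).* Suppose that (b) fails at some $k<n$. By extra randomisation, let $\omega_k'=(\rho_k',\zeta_k')$ be a conditionally independent copy of $\omega_k$ given $\omega_{<k}$. Let $c'_{\le k}$ be the payments prescribed by $(\omega_{<k},\omega'_k)$. The function $D_k$ is continuous in $y$, and $\rho_k$ has full conditional support. Hence, for large $N$, the event

$$\mathcal E=\big\{D_k(c'_{\le k},\rho_k)<D_k(c'_{\le k},\rho'_k),\ |\log(\rho_k/\rho'_k)|\le N\big\}$$

has positive probability.

Let $\tilde\omega$ be $\omega$ with $\omega_k$ replaced by $\omega'_k$ on $\mathcal E$. All later coordinates, including the levels $\rho_{k+1},\dots,\rho_n$, are left unchanged. Relative to the law of $\omega$, the law of $\tilde\omega$ has density at most $1+e^{\kappa(1+|\log L_k|)}$ for some constant $\kappa$. This bound has all moments, so $U$, $\rho_nA$ and the increments of $M$ are integrable at $\tilde\omega$. The increments after $t_{k+1}$ still have mean zero. Applying (8) to the two periods adjoining $t_k$, we get

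$$EM_T(\tilde\omega)-EM_T=E\Big[\mathbf 1_{\mathcal E}\big(D_k(c'_{\le k},\rho'_k)-D_k(c'_{\le k},\rho_k)\big)\Big]>0.$$

With $u$ from Theorem 1, $M_T(\tilde\omega)=u(c(\tilde\omega))-\rho_nA(\tilde\omega)$. So $c(\tilde\omega)$ violates the inequality in (6).

It remains to make the density bounded. On $\mathcal E\cap\{|\log(\rho_{k+1}/\rho'_k)|>m\}$, replace all coordinates after the $k$th by an independently sampled continuation of $(\omega_{<k},\omega'_k)$. The payments remain adapted, and the density is at most $2+e^{\kappa(1+m)}$. The payoff $u-\rho_nA$ is integrable under either continuation, so its expectation tends to $EM_T(\tilde\omega)$ as $m\to\infty$. For large $m$ this contradicts Theorem 1. ∎

### 3.2 Gaussian streams

Let $\mu$ be a Gaussian law on $\mathbb R^n$, and put

$$\tau_k=\int_0^{t_k}|\theta|^2dt,\qquad v_k=\operatorname{Var}\big(E[A\mid c_{\le k}]\big),\qquad\tau_0=v_0=0.$$

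Thus $v_k$ measures how much uncertainty about the total has been resolved by the first $k$ payments.

**Theorem 3** *Under Assumption 1, let $\bar v$ be the least concave majorant of the points $(\tau_k,v_k)$, $0\le k\le n$. Then*

$$\Phi(\mu)=EA-\int_0^{\tau_n}\sqrt{\bar v'(s)}\,ds.\tag{10}$$

**Proof** Let $0=k_0<\dots<k_\ell=n$ index the vertices of $\bar v$. Write its slopes as $\lambda_j^2$, with $\lambda_1>\dots>\lambda_\ell\ge\lambda_{\ell+1}:=0$.

For any stream with law $\mu$, the variables

$$I_j=E[A\mid c_{\le k_j}]-E[A\mid c_{\le k_{j-1}}]$$

are independent centred Gaussians with variances $\lambda_j^2(\tau_{k_j}-\tau_{k_{j-1}})$. If $\lambda_j>0$, then $S_j=\sum_{i\le j}I_i/\lambda_i$ is $\mathcal F_{t_{k_j}}$-measurable and has the law of $\int_0^{t_{k_j}}\theta\cdot dW$. Lemma 1 gives $E^QS_j\ge-\tau_{k_j}$. Since

$$A-EA=\sum_{j:\lambda_j>0}(\lambda_j-\lambda_{j+1})S_j,$$

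the price is at least the right side of (10).

For attainment, use a Cholesky factorisation to represent $c$ as a lower triangular affine function of independent standard normals $\varepsilon_k$. This can be done so that $A=EA+\sum_ka_k\varepsilon_k$ with $a_k=\sqrt{v_k-v_{k-1}}$. For $k_{j-1}<k\le k_j$, let $m_k=a_k/\lambda_j$, or $m_k=0$ if $\lambda_j=0$. The majorant property gives $\sum_{i\le k}m_i^2\le\tau_k$.

Put $s_k^2=\tau_k-\sum_{i<k}m_i^2$ and $\Delta_k=\int_{t_{k-1}}^{t_k}\theta\cdot dW$. Let $N_k$ be a standard normal function of $\zeta_k$. Starting from $Z_1=\Delta_1$, define

$$\varepsilon_k=\frac{m_k}{s_k^2}Z_k+\sqrt{1-\frac{m_k^2}{s_k^2}}\,N_k,\qquad Z_{k+1}=Z_k-m_k\varepsilon_k+\Delta_{k+1}.$$

These variables are jointly Gaussian. By induction, $Z_k$ has variance $s_k^2$, has $Q$-mean $-s_k^2$, and is independent of $\varepsilon_{<k}$. So the $\varepsilon_k$ are adapted independent standard normals under $P$, with $E^Q\varepsilon_k=-m_k$. The resulting stream has price $EA-\sum_ka_km_k$, which is the right side of (10). ∎

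**Example 1** Take two independent Gaussian payments with standard deviations $a_1,a_2$, and let $\tau_k=k\tau$. Then

$$EA-\Phi(\mu)=\begin{cases}\sqrt\tau\,(a_1+a_2),&a_1\ge a_2,\\[2pt]\sqrt{2\tau(a_1^2+a_2^2)},&a_1\le a_2.\end{cases}$$

The first expression is the saving from period-by-period matching. The second is Dybvig's bound for the total payment. Neither gives the correct price in general.

### 3.3 Feedback rules

Black (1988) asked which consumption and investment rules can come from an optimising agent. Suppose that an agent with wealth $x$ at time $t$ holds $R(t,x)$ in the numéraire portfolio and consumes at rate $\gamma(t,x)$. Her wealth and her stream are

$$dY=R(t,Y)\,\theta\cdot dW^Q-\gamma(t,Y)\,dt,\quad Y_0=x_0>0,\qquad C_t=\int_0^t\gamma(s,Y_s)\,ds+Y_T\mathbf 1_{\{t=T\}}.\tag{11}$$

**Assumption 3** *The function $\theta$ is continuous. On $[0,T]\times(0,\infty)$ we have $R\in C^{1,2}$ and $\gamma\in C^{0,1}$, with $\gamma(t,\cdot)$ strictly increasing. For some constant $K$,*

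$$x/K\le R\le Kx,\qquad0\le\gamma\le Kx,\qquad|R_x|+|\gamma_x|+|R_t|/x\le K.$$

Define $V(t,x)=\int_1^x\exp\big(-\int_1^zd\xi/R(t,\xi)\big)dz$, so that $-V_x/V_{xx}=R$. Put

$$\Gamma(t,x,y)=\int_y^xV_x(t,z)\int_y^z\frac{R_t+\frac12|\theta|^2R^2R_{xx}-\gamma(t,y)R_x}{R^2}(t,\xi)\,d\xi\,dz.$$

**Theorem 4** *Under Assumptions 1 and 3, the stream (11) is efficient if and only if $\Gamma(t,x,y)\le0$ for all $t\in(0,T)$ and $x,y>0$.*

**Proof** Set

$$\beta=\partial_t\log V_x+\tfrac12|\theta|^2(R_x-1)+\gamma/R,$$

$$\Lambda(t,x,y)=V_t(t,x)+\big[\tfrac12|\theta|^2R(t,x)-\gamma(t,y)\big]V_x(t,x)-\beta(t,y)V(t,x).$$

The function $\Lambda_x/V_x$ vanishes at $x=y$, and its $x$-derivative is the inner integrand of $\Gamma$. Hence $\Gamma(t,x,y)=\Lambda(t,x,y)-\Lambda(t,y,y)$. Define

$$a_t=\frac{\exp(-\int_0^t\beta(s,Y_s)ds)}{V_x(0,x_0)},\qquad N_t=a_tV(t,Y_t)-\int_0^ta_s\Lambda(s,Y_s,Y_s)\,ds.$$

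Itô's formula gives

$$a_tV_x(t,Y_t)=\rho_t,\qquad dN=\rho R\,\theta\cdot dW.\tag{12}$$

So $U=N_T-N_0$. This is a utility with endogenous discounting, of the kind introduced by Uzawa (1968).

The process $\log Y$ has bounded coefficients, and $|\beta(t,y)|$ is at most a constant times $1+|\log y|$. Therefore the suprema of $Y$, $1/Y$, $a$ and $1/a$ have all moments. The functions $V$ and $\Lambda$ grow at most polynomially in their space variables and the reciprocals of these.

*Sufficiency.* Let $C'$ be a stream with the law of $C$. Since $\gamma(t,\cdot)$ is injective, its payments determine an adapted process $Y'$ with the law of $Y$. Let $a'$ and $N'$ be the corresponding functionals of $Y'$. The wealth that actually finances $C'$ is

$$Z_t=E^Q[C'_T\mid\mathcal F_t]-\int_0^t\gamma(s,Y'_s)\,ds\ \ge\ E^Q[Y'_T\mid\mathcal F_t]>0.$$

It satisfies $Z_0=p(C')$ and $Z_T=Y'_T$. By the Jensen, Doob and Hölder inequalities, the suprema of $Z$ and $1/Z$ have all moments.

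For every $H\in\mathbb R^d$ we have $V_xH\cdot\theta+\frac12V_{xx}|H|^2\le\frac12|\theta|^2RV_x$. Hence

$$a'_tV(t,Z_t)-\int_0^ta'_s\Lambda(s,Y'_s,Y'_s)\,ds$$

has drift at most $a'_t\Gamma(t,Z_t,Y'_t)\le0$. By the moment bounds it is a supermartingale, and its terminal value is $N'_T$. Therefore

$$a_0V(0,p(C'))\ge EN'_T=EN_T=a_0V(0,x_0),$$

and $p(C')\ge x_0=p(C)$.

*Necessity.* Let $C$ be efficient. Fix $s\in(0,T)$ and $\mathcal E\in\mathcal F_s$. Let $\delta$ be $\mathbf 1_{\mathcal E}$ times a deterministic Lipschitz function that vanishes on $[0,s]$ and at $T$. Put

$$B=W+\int_0^\cdot\dot\delta\,\theta/|\theta|^2\,dt,$$

and let primes now denote functionals evaluated at $B$. Define $Z$ by $a'_tV_x(t,Z_t)=\rho_t$. By (12), this means

$$V_x(t,Z_t)=e^{\delta_t}V_x(t,Y'_t).$$

In particular, $Z=Y'$ whenever $\delta=0$. The moment bounds above hold for $Y'$, $Z$ and $a'$, with constants that depend on $\delta$ only through a bound on its total variation.

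Let $\tilde V(t,z)=\sup_x(V(t,x)-xz)$. At $z=V_x$ we have $\tilde V_t=V_t$, $z^2\tilde V_{zz}=RV_x$ and $\tilde V-z\tilde V_z=V$. It follows that

$$a'_t\tilde V(t,\rho_t/a'_t)-\rho_t\int_0^t\gamma(r,Y'_r)\,dr-\int_0^ta'_r\Lambda(r,Y'_r,Y'_r)\,dr$$

has drift $a'_t\Gamma(t,Z_t,Y'_t)$. It starts at $N_0-x_0$ and ends at $N'_T-\rho_TC'_T$.

Inequality (6) applies to $C'$. To see this, switch off the drift of $B$ when its Girsanov density, evaluated along $B$, first reaches $m$. The resulting law has bounded density, and the moment bounds allow $m\to\infty$. We conclude that

$$E\int_0^Ta'_t\,\Gamma(t,Z_t,Y'_t)\,dt\le0.\tag{13}$$

Suppose that $\Gamma(s,x^*,y^*)>0$. Let $e^{\delta^*}=V_x(s,x^*)/V_x(s,y^*)$, and define $y(x)$ by $V_x(s,x)=e^{\delta^*}V_x(s,y(x))$. Choose a compact neighbourhood $I$ of $x^*$ on which $\Gamma(s,x,y(x))>0$, and put $\mathcal E=\{Y_s\in I\}$. This event has positive probability because $Y$ is non-degenerate.

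On $\mathcal E$, take $\delta$ to be a trapezoid of height $\delta^*$ supported on $[s,s+\eta]$, with ramps of length $\eta^2$. As $\eta\downarrow0$, the identity $a'_tV_x(t,Z_t)=\rho_t$ shows that $Z_t\to Y_s$ uniformly on this interval, in probability. On the plateau, $Y'_t\to y(Y_s)$. By the moment bounds, the left side of (13) divided by $\eta$ tends to

$$E\big[\mathbf 1_{\mathcal E}\,a_s\,\Gamma(s,Y_s,y(Y_s))\big]>0,$$

a contradiction. ∎

Time-additive utility leads to Black's equation

$$R_t+\tfrac12|\theta|^2R^2R_{xx}-\gamma R_x+R\gamma_x=0.$$

In that case the inner integral in $\Gamma$ equals $-(\gamma(t,z)-\gamma(t,y))/R(t,z)$, so $\Gamma\le0$. Theorem 4 shows exactly how much more freedom law invariance allows.

**Example 2** Let $\theta$ be continuous, $R=\alpha(t)x$ and $\gamma=\kappa(t)x$, with $\alpha$ positive and $C^1$ and $\kappa$ positive and continuous. Black's equation forces $\alpha$ to be constant. In contrast, the rule is optimal for some law-invariant agent if and only if

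$$\alpha'(t)\le\kappa(t)\,\alpha(t)\,(1-\alpha(t))_+\qquad\text{for all }t.\tag{14}$$

To verify this, put $q=\alpha'/\alpha$. By scaling, the criterion of Theorem 4 is

$$\int_1^xz^{-1/\alpha}\big[q\log z-\kappa(1-1/z)\big]dz\le0\qquad\text{for all }x>0.$$

This holds if $q\le0$, and it fails near $x=1$ if $q>\kappa$. If $0<q\le\kappa$, the bracket is non-negative on $(0,1)$. On $(1,\infty)$ it changes sign at most once and is eventually positive, so only the limit $x\to\infty$ matters. That limit is $+\infty$ if $\alpha\ge1$. If $\alpha<1$, it equals $\alpha^2[q-\kappa(1-\alpha)]/(1-\alpha)^2$. This proves (14).

## 4 Incomplete Market

Consider the market of Sections 4 and 5 of He and Zhou (2011). Coefficients are deterministic, $\sigma$ need not be invertible, and portfolios lie in a closed convex cone whose image under $\sigma(t)^\top$ is closed. Let $\theta$ be the minimal price of risk, assumed to satisfy the bounds in Assumption 1, and let $\rho$ be its kernel.

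We use two standard facts about this market. The product of $\rho$ and any non-negative self-financing wealth process is a supermartingale. Moreover, $1/\rho$ is the value of an admissible portfolio, so every long position in it respects the cone.

**Corollary 1** *Let $\mu$ be a law of non-negative payments at finitely many dates, with square integrable total. The least capital that finances a stream with law $\mu$ in this market is $\Phi(\mu)$, computed with the minimal kernel. The streams with law $\mu$ that this capital finances are exactly those satisfying (a) and (b) of Theorem 2.*

**Proof** A stream financed from $x$ satisfies $E[\rho_TC_T]\le x$. The proofs of Theorems 1 and 2 involve only $\rho$ and the filtration, so they identify the minimisers of this lower bound. By (a), between payment dates $X_t$ is a smooth non-increasing function of $\rho_t$, given the past payments. Hence $dX=R\,\theta\cdot dW^Q$ with $R\ge0$. This is a long position in $1/\rho$, and wealth $X-C$ is non-negative. ∎

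## 5 Mutual Fund Theorem

We return to the market of Section 2 and to arbitrary streams. The agent can run her plan on a substitute Brownian motion built from the true one. By storing part of today's market noise and releasing it later, she moves risk premium forward in time without changing the law of her payments. She cannot move it backward. This asymmetry, a relative of the planning value of early information in Spence and Zeckhauser (1972), produces the supermartingale property.

The storage device is a non-canonical representation of Brownian motion, of the type studied by Jeulin and Yor (1990).

**Lemma 3** *Let $g:[s,T]\to\mathbb R^d$ be bounded and deterministic, and let $Z_s$ be a standard normal variable independent of $W$. Starting from $B_s=W_s$, define*

$$dZ=-\tfrac12|g|^2Z\,dt+g\cdot dW,\qquad dB=dW-gZ\,dt.$$

*Under $P$, the process $B-B_s$ is a Brownian motion in its own filtration and is independent of $\mathcal F_s$. Under $Q$ the same is true of $B-B_s+\int_s^\cdot(\theta-zg)\,dt$, where*

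$$z'=-\tfrac12|g|^2z+g\cdot\theta,\qquad z(s)=0.$$

**Proof** The pair $(Z,B-B_s)$ is centred Gaussian and independent of $\mathcal F_s$, and $EZ_t^2=1$. The covariance $e(t)=E[Z_t(B_t-B_s)]$ solves $e'=-\frac12|g|^2e$ with $e(s)=0$, so it vanishes. For $r\le t$, the covariance of $Z_t$ and $B_r-B_s$ is a multiple of $e(r)$. Hence $Z_t$ is independent of $(B_r-B_s)_{s\le r\le t}$.

It follows that $B-B_s$ is a martingale in its own filtration, and Lévy's characterisation applies. For the last assertion, substitute $dW=dW^Q-\theta\,dt$ in the linear equations and apply the first assertion under $Q$. ∎

**Theorem 5** *Under Assumption 1, the portfolio financing any efficient stream has the form*

$$\pi_t=R_t\,\big(\sigma(t)\sigma(t)^\top\big)^{-1}b(t)\qquad dt\otimes dP\text{-a.e.},$$

*where $(R_t)_{0<t<T}$ is a non-negative càdlàg $Q$-supermartingale. In particular, this holds for every solution of (4) under Assumption 2.*

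**Proof** Fix $s\in[0,T)$, an event $\mathcal E\in\mathcal F_s$, and a bounded deterministic function $k:[s,T]\to\mathbb R^d$. Let $B=W$ up to time $s$. After $s$, continue as in Lemma 3 with $g=\varepsilon k$ on $\mathcal E$, and keep $B=W$ off $\mathcal E$.

Then $B$ has Wiener law, so $C'=C(B)$ is a randomised stream with the law of $C$. By Lemma 3 and the Cameron–Martin formula,

$$p(C')=E^Q\Big[C_T\exp\Big(\mathbf 1_{\mathcal E}\int_s^Tzg\cdot dW^Q-\tfrac12\mathbf 1_{\mathcal E}\int_s^Tz^2|g|^2dt\Big)\Big].$$

Put $K(t)=\int_s^tk\cdot\theta\,dr$ and $h(t)=E^Q[\mathbf 1_{\mathcal E}H_t]$. Since $C_T\in L^q(Q)$ for $1<q<2$, the function $h$ is integrable. Uniformly in $t$, we have $zg=\varepsilon^2Kk+O(\varepsilon^4)$. Lemma 2 and (2) now give

$$0\le\lim_{\varepsilon\to0}\frac{p(C')-p(C)}{\varepsilon^2}=E^Q\Big[\mathbf 1_{\mathcal E}C_T\int_s^TKk\cdot dW^Q\Big]=\int_s^TK\,k\cdot h\,dt.\tag{15}$$

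*The direction of the portfolio.* Take $k=\theta+\lambda k^\perp$, with $k^\perp$ bounded and orthogonal to $\theta$. Then $K$ is positive on $(s,T]$ and does not depend on $\lambda\in\mathbb R$. So (15) forces $h=f\theta$ a.e. for a scalar function $f$. The sets $(s,t]\times\mathcal E$ generate the predictable $\sigma$-field. Hence $H=R^0\theta$ a.e. for a predictable process $R^0$, and $f(t)=E^Q[\mathbf 1_{\mathcal E}R^0_t]$.

*The size of the portfolio.* Taking $k=K'\theta/|\theta|^2$ in (15), we find that

$$\int_s^Tf\,(K^2)'\,dt\ge0$$

for every Lipschitz $K$ with $K(s)=0$. Let $t_1<t_2$ be Lebesgue points of $f$ in $(s,T)$. If $K$ rises linearly from $0$ to $1$ on $[t_1,t_1+\eta]$ and then stays at $1$, the limit $\eta\downarrow0$ gives $f(t_1)\ge0$. If $K$ also falls back to $0$ on $[t_2,t_2+\eta]$, the limit gives $f(t_1)\ge f(t_2)$. Thus, for all $s$ and $\mathcal E\in\mathcal F_s$,

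$$t\mapsto E^Q[\mathbf 1_{\mathcal E}R^0_t]\ \text{ is essentially non-negative and non-increasing on }(s,T).\tag{16}$$

*Choice of a version.* Set $R^0=0$ after $T$, and let

$$R^m_t=E^Q\Big[m\int_t^{t+1/m}R^0_r\,dr\ \Big|\ \mathcal F_t\Big].$$

By (16), these are non-negative $Q$-supermartingales that increase with $m$. They converge to $R^0$ in $L^1(dt\otimes dQ)$. Their pointwise limit has mean $f(t+)$, where $f$ corresponds to $s=0$ and $\mathcal E=\Omega$. This mean is finite and right-continuous on $(0,T)$. The limit is therefore a supermartingale with a càdlàg version $R$, and $\sigma^\top\pi=R\theta$ a.e. ∎

The theorem has consequences that can be checked without knowing the agent's preferences. A non-negative supermartingale stays at zero once it gets there, so an agent who has left the stock market never returns. A deterministic schedule $R$ must be non-increasing. Thus an efficient stream is never financed by phasing in a discounted position on a fixed schedule: the same joint law of payments can be had for less.

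Among deterministic step functions the restriction is sharp. If $R_1\ge\dots\ge R_n\ge0$, Theorem 3 shows that the stream $c_k=R_k\int_{t_{k-1}}^{t_k}\theta\cdot dW$ is efficient. In general the supermartingale property is not sufficient. In Example 2 it reads $\alpha'\le\kappa\alpha$, which is weaker than the exact condition (14).

## 6 Conclusions

For a single payment, law invariance yields anti-comonotonicity with the pricing kernel. For streams in a market with deterministic coefficients, it yields an explicit utility on paths, a single mutual fund, and a risky position whose present value can only decline. With finitely many dates, or with regular feedback rules, the streams that law-invariant agents can choose are characterised completely.

We have not proved that the infimum (5) is attained for every law of a continuously paid stream, and we have no explicit criterion for such streams outside the class of Section 3.3. The extension to a stochastic opportunity set is also open.
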